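\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\title{On Detecting Hidden Neural Networks:\\ One Reduction for Four Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rearranging the weights of a neural network can reveal a second model. Guo, Wu and Weinberger showed that it is NP-complete to decide whether some rearrangement fits a given dataset, under the absolute, square, binary and logistic losses. Their proof uses two NP-complete problems and three analyses. We give one short reduction, from exact cover by 3-sets, that handles all four losses. It adapts an encoding of Natarajan, uses a single neuron with weights in $\{0,1\}$, and evaluates the loss at only two points.
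\end{abstract}

\section{Introduction}

A TrojanNet---a model that appears only when the weights of a public network are put in a secret order---is a steganographic device due to Guo, Wu and Weinberger~\cite{guo}. Their main theoretical result is that testing for such an order is NP-complete, for both regression and classification. They prove the regression case from \texttt{1-IN-3SAT} and the binary loss from \texttt{CYCLIC-ORDERING}, and then rework the second reduction for the logistic loss.

In this paper, we replace all three arguments with one. Permuting a vector of $k$ ones and $d-k$ zeros amounts to choosing $k$ sets out of $d$, and a linear neuron can count how many chosen sets contain a given element. If $k$ triples are chosen in a universe of $3k$ elements, then either every count is one or some count is zero. A loss therefore only has to tell these two counts apart, and all four losses do.

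\section{Background}

Covering problems are a familiar source of hardness for linear models, and our encoding is borrowed from that literature.

\paragraph{Sparse and discrete regression.} Natarajan~\cite{natarajan} proved that sparse approximation is NP-hard using the incidence matrix of an instance of exact cover by 3-sets, with the all-ones vector as target. Up to scaling, this is our dataset. The observation that an uncovered element forces a unit of squared error is explicit in Foster, Karloff and Thaler~\cite[proof of Theorem~1]{foster}. Doron-Arad~\cite[Theorem~1.5]{doronarad} reduces exact set cover to the training of a linear neuron with discrete weights. We add two observations: permuting the weights enforces the budget of $k$ sets by itself, and the same dataset also works for the classification losses.

\paragraph{Rearrangement problems.} Myrisiotis~\cite[Theorem~3.3]{myrisiotis} shows that fitting two samples under squared error is NP-complete when the parameters come from a given multiset and the architecture may be chosen. That reduction encodes a numerical subset problem in the parameter values, and the theorem does not address classification losses. Linear regression with permuted labels is also NP-hard~\cite{pananjady, hsu}. We use none of these results in the proof.

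\section{Detecting a TrojanNet}

For a layer with weights $\bw \in \mathbb{Q}^d$ and a permutation $\pi$ of $\{1,\ldots,d\}$, write $\bw_\pi = (w_{\pi(1)},\ldots,w_{\pi(d)})$. Permuting within each layer turns a network $h$ into a network $h_\pi$. A single neuron assigns to an input $\bx$ the \emph{score} $\bw_\pi^\top \bx$. Under the binary loss it predicts the label $1$ exactly when the score is positive, as in~\cite{guo}. Under the other losses its output is the score itself.

\subsection{Provable hardness of detection}

An inspector who holds data for the secret task, but not the secret permutation, faces the following problem from~\cite{guo}.

\medskip\noindent
\texttt{EXISTS-PERM}: \textit{The input is a network $h$, labeled examples $(\bx_1,y_1),\ldots,(\bx_n,y_n)$, a loss $\ell$ and a threshold $L$. Decide whether some permutation $\pi$ satisfies}
\begin{equation}
\label{eq:test}
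\frac{1}{n}\sum_{i=1}^n \ell(h_\pi(\bx_i),y_i) < L .
\end{equation}

Like~\cite{guo}, we work in a model of computation in which \eqref{eq:test} can be checked in polynomial time once $\pi$ is given. This convention is used only for membership in NP, and Section~\ref{sec:practical} spells out what it involves.

\begin{theorem}
\label{thm:regression}
For each of $\ell_\mathrm{abs}(z,y)=|z-y|$ and $\ell_\mathrm{square}(z,y)=(z-y)^2$, \texttt{EXISTS-PERM} is NP-complete.
\end{theorem}

\begin{theorem}
\label{thm:classification}
For each of $\ell_\mathrm{binary}(z,y)=\mathbf{1}_{z\neq y}$ and $\ell_\mathrm{logistic}(z,y)=1/(1+\exp(yz))$, \texttt{EXISTS-PERM} is NP-complete.
\end{theorem}

These are Theorems 1 and 2 of~\cite{guo}. Their common proof is in the appendix. On the instances built there, every permutation has average loss either below $e^{-n}$ or at least $1/(2n)$, and the threshold is $L=1/(3n)$.

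\subsection{Practical considerations}
\label{sec:practical}

\paragraph{Numerical precision.} Suppose that the data are rational and that the network can be evaluated exactly in polynomial time, as linear and ReLU networks can. Then \eqref{eq:test} can be checked exactly for the absolute, square and binary losses. The logistic loss takes irrational values, so for it the convention means unit-cost real arithmetic with $\exp$, or evaluation to polynomially many bits. Neither~\cite{guo} nor this paper proves that a Turing machine can efficiently certify the \emph{exact} comparison of an arbitrary sum of logistic values with a rational number.

Hardness does not depend on this choice. Our instances have $n\geq 3$, so $e^{-n}<1/(6n)$ and every average loss is at distance at least $1/(6n)$ from $L$. The reduction is thus valid for the exact loss, and for any evaluation of it with error below $1/(6n)$.

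\paragraph{Approximate detection.} For the absolute, square and binary losses, the optimum on our instances is zero if a cover exists and positive otherwise. Approximating the optimum within any multiplicative factor is therefore NP-hard. For the logistic loss, the two cases differ by a factor of more than $e^n/(2n)$.

\paragraph{Other losses.} The proof uses only that the loss is nonnegative and satisfies the two inequalities \eqref{eq:two} in the appendix. It applies unchanged to the hinge loss $\max\{0,1-yz\}$ with $a=1$, and to the cross-entropy $\ln(1+e^{-yz})$ with $a=n$.

\section{Comparison}

Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & \textbf{Regression in~\cite{guo}} & \textbf{Classification in~\cite{guo}} & \textbf{Both, here} \\
\midrule
Source problem & \texttt{1-IN-3SAT} & \texttt{CYCLIC-ORDERING} & \texttt{X3C} \\
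Weights & $\pm 1$ & $1,\ldots,d$ & $0,1$ \\
Instances produced & $d+1$ & $1$ & $1$ \\
Examples per constraint & $1$ & $3$ & $1$ \\
Separate analyses & $1$ & $2$ & $1$ \\
\bottomrule
\end{tabular}
\caption{Ingredients of the reductions, for a neuron with $d$ weights.}
\label{tab:compare}
\end{table}

\paragraph{Regression.} The reduction in~\cite{guo} does not know how many variables are true in a solution, so it tries every number. The size of an exact cover by triples is known in advance. We therefore need one instance, and obtain a many-one reduction directly. All integers in it are at most $3n$, so the hardness is strong.

\paragraph{Classification.} In~\cite{guo}, each constraint becomes three examples, one of which is misclassified even when the constraint holds. This unavoidable loss has to be accounted for, and in the logistic case the accounting involves scores of many sizes and both signs. In our reduction a solution gives every example the same score, and a non-solution is refuted by a single example. No gadget or accounting is needed.

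\section{Discussion and Conclusion}

We have derived both NP-completeness theorems of~\cite{guo} from one counting argument. It shows that the relative order of distinct weights is not needed for hardness, since choosing the positions of the zeros is already hard. Like the original theorems, this is a worst-case statement. It does not determine how hard detection is for networks produced by TrojanNet training.

\begin{thebibliography}{9}

\bibitem{doronarad}
I.~Doron-Arad. On the hardness of training deep neural networks discretely. In \emph{AAAI}, 2025. arXiv:2412.13057.

\bibitem{foster}
D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. In \emph{COLT}, 2015. arXiv:1412.4832.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman, 1979.

\bibitem{guo}
C.~Guo, R.~Wu, and K.~Q. Weinberger. On hiding neural networks inside neural networks. arXiv:2002.10078, 2020.

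\bibitem{hsu}
D.~Hsu, K.~Shi, and X.~Sun. Linear regression without correspondence. arXiv:1705.07048, 2017.

\bibitem{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{myrisiotis}
D.~Myrisiotis. The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074, 2026.

\bibitem{natarajan}
B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 24(2):227--234, 1995.

\bibitem{pananjady}
A.~Pananjady, M.~J. Wainwright, and T.~A. Courtade. Linear regression with an unknown permutation: Statistical and computational limits. arXiv:1608.02902, 2016.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{NP-completeness proof}

Membership in NP holds because a verifier can take the permutation as its certificate and check \eqref{eq:test}. It remains to prove hardness.

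\medskip\noindent
\textbf{Theorems \ref{thm:regression} and \ref{thm:classification}.} \textit{For each of $\ell_\mathrm{abs}$, $\ell_\mathrm{square}$, $\ell_\mathrm{binary}$ and $\ell_\mathrm{logistic}$, \texttt{EXISTS-PERM} is NP-complete.}

\begin{proof}
We start from exact cover by 3-sets. It contains Karp's 3-dimensional matching~\cite{karp} as a special case and is NP-complete~\cite[problem SP2]{gj}.

\medskip\noindent
\texttt{X3C}: \textit{Given three-element sets $S_1,\ldots,S_d\subseteq\{1,\ldots,n\}$, where $n=3k$ and $1\leq k\leq d$, do some $k$ of them cover $\{1,\ldots,n\}$?}

\medskip
Let $f(s)\geq 0$ be the loss on an example with label $1$ and score $s$. For the absolute, square and binary losses, $f(0)=1$ and $f(1)=0$, and we put $a=1$. For the logistic loss, $f(s)=1/(1+e^s)$, and we put $a=n$. In every case,
\begin{equation}
\label{eq:two}
f(0)\geq \tfrac12 \qquad\text{and}\qquad f(a)<e^{-n}.
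\end{equation}
In polynomial time, build a single neuron and one example for each $i=1,\ldots,n$:
\[
\bw=(\underbrace{1,\ldots,1}_{k},\underbrace{0,\ldots,0}_{d-k}),
\qquad
(\bx_i)_j=\begin{cases} a & \text{if } i\in S_j,\\ 0 & \text{otherwise,}\end{cases}
\qquad
y_i=1,
\qquad
L=\frac{1}{3n}.
\]
Say that $\pi$ \emph{chooses} $S_j$ if $(\bw_\pi)_j=1$. Every permutation chooses $k$ sets, and any $k$ sets are chosen by some permutation. The score $\bw_\pi^\top\bx_i$ is $a$ times the number of chosen sets that contain $i$.

\begin{itemize}
\item If the chosen sets cover $\{1,\ldots,n\}$, they cover each element exactly once, because their sizes add up to $n$. Every score is then $a$, and the average loss is $f(a)<e^{-n}<L$, as $n\geq3$.
\item If they miss an element, its score is $0$. Since $f\geq 0$, the average loss is at least $f(0)/n\geq 1/(2n)>L$.
\end{itemize}

Hence some permutation satisfies \eqref{eq:test} if and only if some $k$ of the sets form a cover.
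\end{proof}

\end{document}
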